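# The Cache Cost of Hiding I/O Latency in Fork-Join Programs Is Governed by I/O Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-parallel runtimes hide I/O latency by setting a blocked task aside and running other work. When the task resumes, its data may have left the cache. Existing analyses allow a full cache reload for every suspension, which can erase all the locality of the serial program.

We bound this cost by the *I/O depth* $R$, the largest number of waits for I/O on one path. We consider fork-join programs with I/O futures on $P\ge2$ synchronous workers, each with a private LRU cache of $C$ lines and miss cost $b$. Coherence traffic and the runtime's own misses are not modeled. For any fixed $\varepsilon>0$, we give a work-stealing scheduler that knows neither the caches nor the latencies and runs in expected time
$$(1+\varepsilon)L+O\big((T_1+b(R+1)Q_1)/P+bCD\big).$$
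Here $L$ is the largest total latency on a path, and $Q_1$ is the number of serial misses with $C/2$ lines. The work $T_1$ and the latency-free span $D$ count each wait as polylogarithmically many instructions. At the price of a factor $O(\lg^4(R+1))$, $R$ can be replaced by the average I/O depth of the cache-sized pieces of the serial execution. For synchronous I/O with latencies at least $bC$ and worst-case memory accesses, we prove offline lower bounds that match the first cache term up to a constant and the second up to that factor.

## 1 Introduction

Work stealing is the standard way to schedule task-parallel programs. It balances load [Blumofe and Leiserson 1999; Arora et al. 1998], and it preserves locality. Suppose that each of $P$ workers has a private cache of $C$ lines, and that a miss and a steal attempt each take $b$ steps. Acar et al. [2002] showed that a fork-join program with work $T_1$, span $D$ and $Q_1$ serial misses then runs in expected time
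$$O\big((T_1+bQ_1)/P+bCD\big).\tag{1}$$

A program that uses a disk or a network also needs its latency hidden. Let $T_\infty$ be the span with latencies included, and let $U$ be the number of I/Os that can be pending together. In a model without caches, Muller and Acar [2016] obtain expected time $O(T_1/P+T_\infty U(1+\lg U))$. Singer, Agrawal and Lee [2019a] improve this to $O(T_1/P+T_\infty\lg P)$ by treating I/Os as futures. They address locality by bounding *deviations*, the nodes that a worker does not execute immediately after their serial predecessor. Their bound is $O((P\lg P+U)T_\infty)$, and each deviation may cost $C$ misses.

Counting deviations cannot restore (1), because hiding the latency of a blocking I/O requires a deviation. Section 5 gives a map-reduce program on which charging one reload per deviation loses a factor $\Omega(b)$ for every scheduler. Resuming its tasks in random order really does lose that factor. The question is whether some scheduler can avoid paying for each suspension.

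In this work, we design such a scheduler, SweepWS, for fork-join programs with I/O futures. Let $k$ be the number of *gets*, the instructions that wait for an I/O. Let $R$ be the largest number of gets on a path, and $L$ the largest total latency on a path. For any fixed $\varepsilon\in(0,1/4]$, the expected running time is at most
$$(1+4\varepsilon)L+O\Big(\frac{T_1+\lambda k+bQ}{P}+bC(D+\lambda R)\Big),\tag{2}$$
where $Q=Q_1+\min\{Ck,RQ_1\}$. Here $\lambda=\lg^3(T_1+P)$ is the bookkeeping cost of a get, and $Q_1$ is measured with $C/2$ lines. Latency is paid essentially once. A program of constant I/O depth, such as map-reduce, keeps the cache term of (1) however many I/Os it issues.

The same scheduler adapts to where the depth occurs. Cut the serial execution into $q$ *phases* that each fit in cache, and let $\Sigma$ be the sum of the I/O depths of the individual phases. Then (2) also holds with
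$$Q=C\big(q+\Sigma\lg^4(R+1)\big).$$
For example, take many parallel jobs, each with $R$ map-reduce rounds too large for the cache. Then $\Sigma\le2q$, and the factor $R$ drops to $\lg^4(R+1)$.

Three ideas are involved. First, tasks are resumed in batches sorted in serial order, so a batch of any size needs only one trip through the phases. Second, half of the workers never resume anything, so a stream of unimportant completions cannot hold up the critical path. Third, a completed I/O is held back briefly so that nearby tasks wake together. The delay is a weighted maximum of the time elapsed over all scales of the task's history. This rule groups the wake-ups within every phase without knowing the phases, and its delays along any path add up to at most an $\varepsilon$ fraction of the running time.

The bound concerns running time and not the total number of misses, since misses taken while the critical path waits for a device do no harm. It holds in the machine model of Section 2, which omits coherence traffic. Because of $\lambda$, it does not subsume the bound of Singer et al. [2019a] on machines where misses are free.

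**Summary of contributions:**

- We present SweepWS (Section 3) and prove both forms of (2) (Section 4).
- As a by-product, for ordinary futures whose handles are passed without races, we show that parsimonious work stealing incurs $O(Q_1)$ misses plus $O(C)$ per steal or blocked get (Section 4).
- For synchronous I/O with latencies at least $bC$, we show that every DAG and every partition into intervals admit memory accesses that force time $\Omega(bC\Sigma/P)$, even offline. For every $R$, this gives programs on which (2) is optimal up to a constant (Section 5).

## 2 Preliminaries

**Parallel Control Constructs:** A *branch* is a nonempty sequence of items. An item is either a single node, or a *fork* node together with a left branch, a right branch and a *join* node. Edges connect consecutive items, a fork to the first nodes of its branches (its left and right children), and the last nodes of those branches to the join. A program is a branch. Its *serial order*, written $<$, runs each left branch before the matching right branch.

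Some single nodes are *setup* nodes, which issue an I/O, and others are *gets*. Each get $v$ belongs to a setup node $u$ from which it is reachable, and $v$ cannot execute until the I/O of $u$ completes. Several gets may share a setup node. The I/O completes at most $\ell(u)$ steps after $u$ finishes, at a time that an adversary may choose from the past of the execution. An I/O is *synchronous* if its only get directly follows its setup node.

**Execution DAG:** The work $T_1$ is the number of nodes, and $k$ is the number of gets. The span $D$ and the I/O depth $R$ are the largest numbers of nodes and of gets on a path. A *full* path runs from the first node to the last. To define $L$, add a *heavy* edge of weight $\ell(u)$ from each setup node $u$ to each of its gets, and take the largest total weight of heavy edges on a path. Elsewhere, paths do not use heavy edges.

In the *control tree*, the parent of a join is its fork, and the parent of any other node is its predecessor. A fork thus has three children: left, right and join. The serial order is the preorder of this tree. "Ancestor" always refers to the control tree and includes the node itself. Every path from the first node to $v$ contains all ancestors of $v$. We write $o(v)$ for the nearest fork, if any, that has $v$ in its left branch.

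Let $\rho(v)$ be the largest number of gets on a path ending at $v$, not counting $v$. If $s$ is an ancestor of $v$, then $\rho(v)-\rho(s)$ is the largest such number over paths from $s$ to $v$.

**Machine Model:** There are $P\ge2$ workers with a common clock. Each has a private, fully associative LRU cache of $C$ lines, where $C$ is even. A node accesses at most one memory block. It takes $b\ge1$ steps if it misses and one step otherwise. The caches are independent, and the runtime's own data does not pass through them. Constant-time operations such as pushes, pops and join tests are included in the cost of a node.

A steal attempt takes $b$ steps and then draws a victim uniformly from all workers. If one or more attempts draw a nonempty deque at the same time, one of them takes its top node. As in Singer et al. [2019a], each worker has an I/O thread whose time is not charged.

**Phases:** A *phase partition* cuts the serial order into $q$ intervals, called phases, each of which accesses at most $C$ distinct blocks. A worker that stays within one phase incurs at most $C$ misses, as in the usual analysis of LRU [Sleator and Tarjan 1985]. Let $r(I)$ be the largest number of gets of phase $I$ on one path, and let $\Sigma=\sum_I r(I)$.

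Let $Q_1$ be the number of misses of the serial execution with $C/2$ lines and optimal replacement. Cutting after every $(C/2)$-th miss gives a phase partition with
$$Cq\le 2Q_1+C.\tag{3}$$

**Parsimonious Work Stealing:** Workers execute the program in *passes*. A pass begins with one node and an empty *program deque*. At a node $u$, the worker acts as follows.

1. If $u$ is a get whose I/O is incomplete, the worker *suspends* it by handing it to the I/O thread, and pops the bottom of the deque.
2. If $u$ is a fork, the worker executes it, pushes the right child on the bottom of the deque, and moves to the left child.
3. Otherwise the worker executes $u$ and moves to its successor. If the successor is a join, only the second worker to arrive proceeds, and the first one pops.

The pass ends when a pop finds the deque empty or the program ends. We identify a pass with its sequence of nodes, including the gets that it suspends. A suspended get later begins a new pass. Each node is therefore the destination of at most one move in the whole execution.

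## 3 The System Design

### Runners and Sweepers

SweepWS divides the workers into two teams, $\lceil P/2\rceil$ *runners* and $\lfloor P/2\rfloor$ *sweepers*. At time 0, one runner begins a pass at the first node. An idle runner attempts to steal from program deques, including those of sweepers, and begins a pass at each node it steals.

The sweepers execute an endless series of fork-join computations, called *sweeps*, starting at time 0. They use ordinary work stealing on separate *sweep deques* and never steal from program deques. Each sweep node takes one step. A sweep that starts at time $\theta$ has three stages.

1. It collects its *batch*: all suspended gets that have not been collected and whose due time, defined below, is at most $\theta$.
2. It sorts the batch in serial order.
3. It runs a parallel loop over the batch by recursive halving.

An iteration of the loop consists of two nodes. The sweeper that executes the first node pushes the second on its sweep deque. It then *resumes* the get by running a pass from it, and afterwards pops its sweep deque. Since the second node can be stolen, a sweep may finish, and the next one begin, while its passes are still running.

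### Holding Completed I/Os

Fix $\varepsilon\in(0,1/4]$. All hidden constants depend only on $\varepsilon$. For $n\ge1$ define
$$w(n)=\frac{\varepsilon}{2^{j+1}(j+1)^2},\qquad j=\lfloor\lg n\rfloor .$$
Then $w$ is nonincreasing, $\sum_n w(n)<\varepsilon$, and $1/w(n)=O(n\lg^2(n+1))$.

Let $\tau(s)$ be the time at which a worker first takes up node $s$. If the I/O of a suspended get $v$ completes at time $t$, the *slack* of $v$ is
$$\sigma(v)=\max_{s\text{ ancestor of }v}\ (t-\tau(s))\;w\big(\rho(v)-\rho(s)+1\big).$$
Its *grain* $g(v)$ is the largest power of two not exceeding $\max\{1,\sigma(v)\}$. Its *due time* is the least multiple of $g(v)$ that is at least $t$. At that time the I/O thread appends $v$ to a local queue. Thus $g(v)>\sigma(v)/2$, and $v$ is held for at most $g(v)-1\le\sigma(v)$ steps.

### Cost of Bookkeeping

Each node gets a record containing $\rho$, $\tau$, its parent, its tree depth, and the jump pointer of Myers [1983]. A record is created in constant time and never changes. Jump pointers find a lowest common ancestor, or the highest ancestor satisfying a monotone condition, in $O(\lg D)$ steps. In particular, they compare two nodes in serial order in that time.

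Since $w$ is constant between powers of two, the slack is attained, for some $j$, at the highest ancestor with $\rho(v)-\rho(s)+1<2^{j+1}$. On first reaching a get, a worker spends $O(\lambda)$ steps listing these ancestors and then tests the I/O. The I/O thread only has to take a maximum over this list and set a timer.

A batch of $n$ gets is collected by a doubling search in each of the $P$ queues, a prefix sum and a parallel copy. We sort it with the deterministic fork-join algorithm of Cole and Ramachandran [2017b], which has work $O(n\lg n)$ and span $O(\lg n\lg\lg n)$ for unit-cost comparisons. A sweep therefore has work $O(P+\lambda n)$ and span $O(\lambda)$, and its DAG is determined when it starts.

## 4 Analysis

Fix a phase partition, and let $T$ be the running time. Apart from computation and latency, the critical path loses time in three ways: a node may sit in a deque, be held, or wait for a sweep. We first bound the misses of an arbitrary set of passes, and then bound each loss.

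### Cache Misses of Passes

**Lemma 1.** *When a worker is at $u$, its program deque holds, from the bottom up, the right children of an initial segment of the list $o(u),o(o(u)),\dots$. If $v$ follows $u$ in a pass, then $v$ is the serial successor of $u$, or the right child or join of $o(u)$. In particular, $u<v$ and the parent of $v$ is an ancestor of $u$.*

*Proof.* We use induction along the pass. A move from a fork $u$ to its left child $v$ pushes the right child of $u=o(v)$. A pop yields the right child $v$ of $o(u)$, and $o(v)=o(o(u))$. A move to the next item, or from a right branch to its join, goes to the serial successor and leaves $o$ unchanged. A move from a left branch to the join of $o(u)$ requires the right branch to be finished, so the deque is empty. Steals only shorten the initial segment. ∎

The same description applies to sweep deques, except that the second node of an iteration may lie at the bottom.

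A pass can skip nodes many times, and each skip is a deviation. However, few passes can travel through the same place. Say that a pass *crosses* a phase if it has nodes before, in and after the phase.

**Lemma 2.** *At most five passes cross any phase.*

*Proof.* Let $x$ be the first node of the phase and $y$ the first node after it. Let $z$ be their lowest common ancestor, and $z'$ the child of $z$ that is an ancestor of $y$. Then $z\le x<z'\le y$. A crossing pass makes a move from some $u$ to some $v$ with $u<z'\le v$.

Suppose that $v$ is in the subtree of $z$. Its parent is also in this subtree and, by Lemma 1, precedes $z'$. A node below an earlier child of $z$ has all its children before $z'$. Hence $v$ is a child of $z$.

Otherwise $v>y$. The pass has a node in the phase, so $x\le u<y<v$. Thus $u$ is in the subtree of $z$, and $v$ is not its serial successor. By Lemma 1, $v$ is the right child or join of $o(u)$. This fork lies outside the subtree of $z$, so it equals $o(z)$.

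There are at most five choices of $v$, and each is the destination of at most one move. ∎

A *stint* is a sequence of consecutive passes of one worker whose concatenation is increasing in serial order. Its *width* is the number of phases in which one of its passes begins. A single pass is a stint of width one.

**Lemma 3.** *Stints that share no pass and have total width $n$ incur at most $C(2n+5q)$ misses.*

*Proof.* A stint visits each phase at most once, at a cost of at most $C$ misses. Exactly $n$ visits contain the beginning of a pass. Any other visit is made by a single pass. That pass began in an earlier phase $I$ and is the last pass of its stint to begin in $I$. If it ends during the visit, charge the visit to the pair consisting of the stint and $I$. This accounts for at most $n$ visits. Otherwise the pass crosses the visited phase, which accounts for at most $5q$ visits by Lemma 2. ∎

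A *run* is a maximal sequence of iterations of one sweep that one sweeper starts with no steal in between.

**Lemma 4.** *The iterations of a run are consecutive in the sorted batch, and their passes form a stint.*

*Proof.* Within the loop, only joins follow an iteration. Without stealing, a sweeper can therefore reach another iteration only by popping. By the description of the deque in Lemma 1, the popped right child leads to the very next iteration.

Let $v<v'$ be consecutive gets of the run. Both were suspended when the sweep began, so neither is reachable from the other. Some fork thus has $v$ in its left branch and $v'$ in its right branch. The pass from $v$ pops only nodes that it pushed, so it can leave that left branch only through the join. The join needs $v'$, which has not executed. Hence the whole pass precedes $v'$. ∎

### Steal Attempts

We bound steal attempts for one path at a time and then take the maximum over paths, as Gu et al. [2022] do.

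**Lemma 5.** *Fix a team. At each time, just before victims are drawn, let the past of the execution determine either no target or one nonempty target deque of the kind this team steals from. Suppose that there are always at most $H$ steals from targets. Then the number $X$ of the team's attempts that end while there is a target satisfies $\mathbb E[e^{X/(4P)}]\le2^H$.*

*Proof.* If $a\le P$ attempts end together, the target is robbed with probability $p=1-(1-1/P)^a\ge a/(2P)$. Hence $1-p/2\le e^{-a/(4P)}$. Let $X_t$ and $H_t$ count these attempts and steals up to time $t$. Then $e^{X_t/(4P)}2^{-H_t}$ is a supermartingale with initial value 1. Use $H_t\le H$ and let $t\to\infty$. ∎

By Jensen's inequality, any variables $Z_1,\dots,Z_N$ with $\mathbb E[e^{Z_i/(4P)}]\le2^H$ satisfy
$$\mathbb E\big[\max_i Z_i\big]\le4P(H+\ln N).\tag{4}$$

**Lemma 6.** *Let $V$ be the maximum, over full paths, of the total time that nodes of the path spend in program deques. Then*
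$$\mathbb E[V]=O\big((T_1+\lambda k+bCq)/P+bCD\big).$$

*Proof.* Fix a full path $\pi$. At most one of its nodes is in a deque at any time. Take that deque as the target of the runners, and let $X_\pi$ count their attempts. By Lemma 1, the top of the target is the right child of an ancestor of that node, and so of a fork on $\pi$. Lemma 5 applies with $H=D$. There are at most $2^D$ full paths, so $X=\max_\pi X_\pi$ has expectation $O(PD)$ by (4).

The nodes of $\pi$ sit in deques during at most $D$ disjoint time intervals. At most $X+PD$ attempts of runners overlap these intervals, and so do at most $X+PD$ passes of runners. We account for the runners' time in these intervals, applying Lemma 3 to those passes:
$$\lceil P/2\rceil V\le T_1+O(\lambda k)+b(X+PD)+bC\big(2(X+PD)+5q\big).$$
Taking expectations proves the lemma. ∎

The *waiting interval* of a suspended get runs from its due time to its resumption.

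**Lemma 7.** *A waiting interval overlaps at most two sweeps. If $Y$ is the largest number of sweeper attempts that end strictly inside one waiting interval, then $\mathbb E[Y]=O(P\lambda)$.*

*Proof.* A get is resumed during the first sweep that starts at or after its due time. Its waiting interval is covered by two periods: the rest of the sweep in progress, if any, and that next sweep. Let $Z$ count the sweeper attempts in one such period. Condition on the execution up to the start of the period, which fixes the DAG of the sweep.

For a full path $\pi$ of this DAG, let the target be the sweep deque holding a node of $\pi$, and let $X_\pi$ count the attempts. A steal from the target takes a node of $\pi$ or the right child of a fork on $\pi$. So Lemma 5 applies with $H=O(\lambda)$.

Now follow last-finishing predecessors backward from the end of the sweep. Throughout the sweep, a node of the resulting path is executing or lies in a deque. Therefore $Z\le O(P\lambda)+\max_\pi X_\pi$. Summing over the $2^{O(\lambda)}$ paths gives $\mathbb E[e^{Z/(4P)}]\le2^{O(\lambda)}$. There are two such variables per get, taken to be zero if the get is never suspended. Apply (4) to these $2k$ variables. ∎

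### Due Times

The next three lemmas hold for every execution. The first says that holding is cheap. A stretch of elapsed time may lend slack to all later gets on a path, but the total that it lends is at most an $\varepsilon$ fraction of its length.

**Lemma 8.** *The suspended gets on a full path are held for at most $\varepsilon T$ steps in total.*

*Proof.* Let these gets be $v_1,\dots,v_m$ in order. Let their completion times be $t_1\le\dots\le t_m\le T$, and put $t_0=0$. An ancestor $s$ of $v_i$ lies on the path. Let $v_j$ be the first of these gets at or after $s$. Then $\tau(s)\ge t_{j-1}$ and $\rho(v_i)-\rho(s)\ge i-j$. Since $w$ is nonincreasing, the term of $s$ in $\sigma(v_i)$ is at most
$$(t_i-t_{j-1})\,w(i-j+1)\le\sum_{a=1}^{i}(t_a-t_{a-1})\,w(i-a+1).$$
The right side does not depend on $s$, so it bounds $\sigma(v_i)$. Its sum over $i$ is at most $t_m\sum_n w(n)\le\varepsilon T$. ∎

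We next show that holding makes gets wake together. A *cluster of radius $d$* is a set of gets with a common ancestor $s$ such that $\rho(v)-\rho(s)<d$ for every member $v$. Call a due time *late* if it is at least $\varepsilon T$.

**Lemma 9.** *A cluster of radius $d$ has $O(d\lg^3(R+1))$ distinct late due times.*

*Proof.* We may assume $d\le R$. Consider a member with completion time $t$, slack $\sigma$, grain $g$ and late due time $x$. Since $\sigma\le t$, we have $t\ge x/2\ge\varepsilon T/2$. The first node of the program is an ancestor with $\tau=0$, so $\sigma\ge t\,w(R)$. Hence
$$\varepsilon T\,w(R)/4<g\le T,$$
which leaves $O(\lg(R+1))$ possible grains.

The common ancestor $s$ gives $(t-\tau(s))\,w(d)\le\sigma<2g$. Thus $x$ is a multiple of $g$ with $0\le x-\tau(s)<2g/w(d)+g$. Each grain allows at most $2/w(d)+2=O(d\lg^2(R+1))$ due times. ∎

A phase need not be a cluster of small radius, because control can enter it at many nodes. Nevertheless, all the phases together have a cheap cover.

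**Lemma 10.** *The gets can be covered by clusters, each contained in one phase, whose radii sum to $O(\Sigma\lg(R+1))$.*

*Proof.* An *entry* of a phase $I$ is a node of $I$ with no parent in $I$. For an entry $s$, let $K_s$ be the set of gets of $I$ in the subtree of $s$. These sets cover the gets, and we ignore the empty ones. The least radius of $K_s$ about $s$ is the largest number of gets on a path from $s$ to a member, counting both ends. Such a path stays in $I$, so this radius is at most $r(I)$.

Let $x$ be the first node of $I$. Every other entry is the right child or the join of a fork that precedes $x$ and is an ancestor of $x$.

*The first node and the joins.* The entry $x$ contributes radius at most $r(I)$. The forks of the other join entries all have $x$ inside one of their branches, so they are nested. Every node in the subtree of an inner join has a path to the next outer join. The paths that define their radii can thus be linked into one path, and these radii sum to at most $r(I)$. Over all phases, the total so far is at most $2\Sigma$.

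*The right children.* Call a fork *long* if its right child lies in a later phase. Fix a power of two $d\ge1$, and call a phase *active* if $d/2<r(I)\le d$. We cover the sets $K_s$ for the right-child entries of active phases with total radius $O(\Sigma)$. This suffices, since $O(\lg(R+1))$ values of $d$ occur. Assume that some phase is active, so that $\Sigma/d>1/2$.

We first cut the serial order into $n=O(\Sigma/d)$ intervals, called *segments*, with two properties:

(a) every active phase is a segment;

(b) if long forks $f'$ and $f$ share a segment and $f'$ is an ancestor of $f$, then $\rho(f)-\rho(f')\le d$.

Set apart the at most $2\Sigma/d$ phases with $r(I)>d/2$. Between them, group consecutive phases greedily, closing a group as soon as its values $r(I)$ sum to more than $d/2$. There are $O(\Sigma/d)$ groups, each with sum at most $d$. The groups and the active phases satisfy (b).

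It remains to cut each phase $I$ with $r(I)>d$. Its long forks are all ancestors of its last node. Along them, $\rho$ is nondecreasing and changes by at most $r(I)$. So $I$ can be cut into at most $r(I)/d+1\le2r(I)/d$ segments satisfying (b).

For each right-child entry $s$ of an active phase, draw an edge from the segment of its fork $f$ to the segment of $s$. The serial intervals from forks to their right children are nested or have disjoint interiors. With the segments placed in order on a line, no two edges cross. The graph is therefore outerplanar and has at most $2n$ distinct edges.

Consider the entries that produce one edge. Their forks are ancestors of the first node of the same active phase, so the earliest fork $f^*$ is an ancestor of the others. For such an entry $s$ with fork $f$, and for $v\in K_s$, we have $\rho(s)=\rho(f)$ and
$$\rho(v)-\rho(f^*)=\big(\rho(v)-\rho(s)\big)+\big(\rho(f)-\rho(f^*)\big)<2d.$$
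The union of these sets $K_s$ is thus a cluster of radius $2d$ inside one phase. The total radius is at most $4nd=O(\Sigma)$. ∎

### Running Time

Put
$$Q=C\big(q+\min\{k,\ Rq,\ \Sigma\lg^4(R+1)\}\big).\tag{5}$$

**Lemma 11.** *For any full path, let $W$ be the total length of the parts of its waiting intervals that lie after time $\varepsilon T$. Then*
$$W=O\big((T_1+\lambda k+bQ)/P+bCR(1+Y/P)\big).$$

*Proof.* These parts form at most $R$ disjoint time intervals. Call a sweep *relevant* if it overlaps one of them. By Lemma 7 there are at most $2R$ relevant sweeps. Let $\phi$ count the pairs consisting of a relevant sweep and a phase that meets its batch. Clearly $\phi\le k$ and $\phi\le2Rq$.

Among the sweeps that end after $\varepsilon T$, all but the first two collect only gets with late due times. Gets with equal due times belong to the same batch. So $\phi$ is at most $2q$ plus the sum, over phases, of the number of distinct late due times in the phase. By Lemmas 9 and 10, that sum is $O(\Sigma\lg^4(R+1))$. Together, the three bounds give $C\phi=O(Q)$.

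We now cover the sweepers' passes that overlap the intervals by stints. For a pass of a relevant sweep, take its run (Lemma 4). For any other pass, take the pass alone.

Consider one sweeper and one interval. Of its stints that overlap the interval, all but the first begin inside it, and so belong to one of two sweeps. Successive runs in the same sweep are separated by a steal. Hence the total number of stints is $m\le R(3P+Y)$.

The runs of a sweep occupy disjoint ranges of its sorted batch. Their total width is at most their number plus the number of phases that meet the batch. Our stints therefore have total width at most $m+\phi$.

During the intervals, the sweepers spend at most $T_1+O(\lambda k)$ steps on the program apart from misses. They spend $O(RP+\lambda k)$ steps on sweep nodes and at most $bR(P+Y)$ steps on attempts. By Lemma 3,
$$\lfloor P/2\rfloor W\le T_1+O(RP+\lambda k)+bR(P+Y)+bC(2m+2\phi+5q).$$
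Substituting the bounds on $m$ and $\phi$ proves the lemma. ∎

**Theorem 12.** *In the model of Section 2, for every fork-join program with I/O futures and every phase partition, the expected running time of SweepWS is at most*
$$(1+4\varepsilon)L+O\Big(\frac{T_1+\lambda k+bQ}{P}+bC(D+\lambda R)\Big),$$
*where $Q$ is given by (5). The bound also holds with $Q=Q_1+\min\{Ck,RQ_1\}$.*

*Proof.* Latencies and holds are finite. By Lemmas 6 and 7, stays in deques and waiting intervals are almost surely finite. So $T$ is almost surely finite.

The *critical parent* of a suspended get is its setup node. The critical parent of any other node is its last predecessor to finish. Follow critical parents backward from the last node. Each get is reachable from its setup node, so all the nodes encountered lie on one full path.

Consider the time from the finish of the critical parent of $v$ to the finish of $v$. If $v$ is not suspended, it consists of a possible stay in a deque, $O(\lambda)$ steps if $v$ is a get, and at most $b$ steps of execution. If $v$ is suspended, it consists of the latency, the hold, the waiting interval, and at most $b$ steps of execution.

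The latencies sum to at most $L$. The holds sum to at most $\varepsilon T$ by Lemma 8. The waiting intervals are disjoint and sum to at most $\varepsilon T+W$. Therefore
$$(1-2\varepsilon)T\le L+bD+O(\lambda R)+V+W.$$
Apply Lemmas 6, 7 and 11, and use $1/(1-2\varepsilon)\le1+4\varepsilon$. For the last claim, use the partition in (3). The leftover term $O(bC(R+1)/P)$ is absorbed by $bCD$. ∎

### Ordinary Futures

Lemmas 1–3 also apply to the classic scheduler on programs with ordinary futures. Model the creation of a future as a fork with no join. Its left branch is the future's task, and its right child is the continuation. Assume that handles are passed without races, so that a get can be reached only once that continuation has been reached.

Every worker has one deque, runs passes, and steals when idle. A worker that finishes a future's task pushes any gets suspended on it and then pops.

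**Corollary 13.** *Such an execution with $S$ successful steals and $k'$ suspended gets incurs at most $10Q_1+C(2S+2k'+7)$ misses.*

*Proof.* Let each released get begin a new pass, and read Lemma 1 as describing the part of the deque pushed by the current pass. If a get is waiting when a future's task ends, the continuation has already left the deque. That part of the deque is then empty, and the pass ends. Released gets thus always lie above the nodes of later passes, and the proofs of Lemmas 1–3 go through unchanged. There are at most $1+S+k'$ passes. Apply Lemma 3 and (3). ∎

## 5 Lower Bounds

This section answers two questions: whether the cache term of Theorem 12 is necessary, and whether the earlier techniques could attain it. Unless stated otherwise, each I/O takes its full latency.

### How Close SweepWS Is to Optimal

While a task waits, each block that it will need must either occupy a cache line or be fetched again. This is the trade-off behind the five-minute rule of Gray and Putzolu [1987].

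**Theorem 14.** *Take any program without memory accesses whose I/Os are synchronous and have latency at least $bC$. Partition its serial order into intervals $I$ in any way, and let $\Sigma=\sum_I r(I)$. One can insert $C\Sigma/2$ memory-accessing nodes so that each interval accesses at most $C/2$ blocks and every schedule takes at least $bC\Sigma/(4P)$ steps. This includes offline schedules with any replacement policy.*

*Proof.* Give each interval $I$ its own $C/2$ blocks, and choose $r(I)$ of its gets on one path. After each chosen get, insert a chain that reads these blocks once each. Successive accesses to a block are separated by a setup node and its get, and hence by at least $bC$ steps.

A schedule of length $T$ has at most $PT/b$ misses. For each hit, the block occupied a line throughout the preceding $bC$ steps, and these periods are disjoint for different hits on that block. There are $PC$ lines, so there are at most $PCT/(bC)$ hits. Thus $C\Sigma/2\le2PT/b$. ∎

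The refined cache term is therefore within a factor $O(\lg^4(R+1))$ of what the DAG and its phases can force, apart from the term $Cq$ that is present without I/O.

For a match up to a constant, take a parallel loop of $q\ge PbC$ chains, each with $R$ synchronous I/Os of latency $bC$, and one interval per chain. Assume $\lambda\le C$. After the insertion, $k=\Sigma=qR$, $Q_1=qC/2$, $T_1=\Theta(qRC)$ and $D=O(RC)$. Theorems 12 and 14 then both give $\Theta(bRQ_1/P)=\Theta(bCk/P)$.

### Deviations and Random Resumption

Consider a parallel loop over $n=8PbC$ leaves. Each leaf performs one synchronous I/O and then reads a table of $C/2$ blocks. There are eight tables, each shared by $n/8$ consecutive leaves. All latencies are at most $\ell=nC/P$.

Here $T_1=\Theta(nC)$, $Q_1=4C$, $R=1$ and $D=O(C+\lg n)$. If $\lambda\le C$, SweepWS runs in expected time $O(\ell)=O(T_1/P)$.

**Proposition 15.** *For this program:*

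(a) *If every I/O takes $\ell$ steps, every schedule of length at most $b\ell$ has at least $n/2$ deviations.*

(b) *If all $n$ gets are suspended, and each resumption then gives a worker a uniformly random remaining leaf to finish, the expected running time is at least $b\ell/8$.*

*Proof.* (a) If a get is not a deviation, its worker executed no node during the preceding $\ell$ steps. This can happen at most $Pb\le n/2$ times.

(b) Between leaves, a cache holds blocks of at most two tables. While at least $n/2$ leaves remain, the next leaf uses one of these tables with probability at most $1/2$. Otherwise it incurs $C/2$ misses. The expected number of misses is at least $nC/8$, so the expected time is at least $bnC/(8P)$. ∎

By (a), an analysis that charges a cache reload to each deviation cannot certify a time below $b\ell/2$ for any scheduler. By (b), choosing suspended tasks at random incurs a loss of this order.

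## 6 Related Work

**Latency-hiding schedulers:** Muller and Acar [2016] introduced the model with weighted edges. Singer et al. [2019a] expressed I/O through futures and scheduled it with proactive work stealing [Singer et al. 2019b], which chooses among suspended deques at random. We take I/O futures and I/O threads from their design. Later work in this line, such as Muller et al. [2020], studies priorities and responsiveness.

**Locality of work stealing:** Acar et al. [2002] proved (1) by counting what are now called deviations. For futures with $k$ gets, Spoonhower et al. [2009] proved a tight bound of $\Theta((P+k)T_\infty)$ deviations, which allows $CT_\infty$ misses per get. Corollary 13 removes the factor $T_\infty$ from that charge, at the price of a constant factor on $Q_1$ and a smaller serial cache. The lower bounds of Herlihy and Liu [2014] count additional misses against a serial LRU cache of equal size, so they do not conflict with it.

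The closest technical result is due to Cole and Ramachandran [2017a]. They bound the misses of a series-parallel computation with $S$ arbitrary steals by twice the serial misses plus $O(CS)$, although one such steal can cause many deviations. Lemmas 2 and 3 are a form of that observation which applies to any subset of the passes and to sorted sequences of passes. Treating each suspension as a steal in their bound would give the term $Ck$, but neither of the terms that depend on depth.

**Batching for locality:** Serving requests in sorted sweeps is the elevator policy for disks [Denning 1967]. Cohort scheduling [Larus and Parkes 2002] delays and batches similar server operations to improve cache behavior, and was evaluated experimentally. Rounding wake-up times to a common grid is the operating-system practice of timer coalescing. Our slack resembles a one-sided Hardy–Littlewood maximal function with summable weights. We know of no earlier guarantee like Lemmas 8–10 for such a rule.

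## 7 Conclusion

For fork-join programs with I/O futures on independent private caches, hiding latency need not cost a cache reload per I/O. One scheduler, with no knowledge of the caches or the latencies, has a cache term proportional to the I/O depth and adapts to the depth of each phase. Offline lower bounds match the first guarantee up to a constant and the second up to a polylogarithmic factor.

We have not implemented SweepWS or bounded its space. It remains open whether $\lambda$ and the factor $\lg^4(R+1)$ can be removed, and whether the depth bounds extend to coherent caches or to ordinary futures.
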